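\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rcp}{\textsc{ReCiPe}}
\newcommand{\NB}{\mathrm{NBITS}}
\newcommand{\NS}{\mathrm{NSPACE}}
\newcommand{\RO}{\mathrm{ROLES}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\lnk}{\mathsf{lnk}}
\newcommand{\msg}{\mathsf{msg}}
\newcommand{\pub}{\mathsf{pub}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\out}{\mathsf{out}}

\begin{document}

\title{The Memory of Reconfigurable Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents in the \rcp{} formalism join and leave multicast links at run time, so a system can store information in the way its agents are grouped. We determine how much. Consider $n$ anonymous agents that run a common finite-state program. Each holds at most one of $n$ link names and starts with none. Names are compared only for equality, and receivers are deterministic. Suppose that an agent holding a link can be in one of $k$ states. We prove that such systems accept exactly the sets of populations accepted by nondeterministic machines with $\log_2 p_k(n)+O(\log n)$ bits of memory. Here $p_k(n)$ counts the multisets of nonzero vectors in $\N^k$ of total size at most $n$. No constant factor is hidden: for $k=1$ the memory is $\pi\sqrt{2n/3}/\ln 2+O(\log n)$ bits. The classes form a strict hierarchy with union $\bigcup_{\varepsilon>0}\NS(n^{1-\varepsilon})$. The main step is to store a bit array in a vector partition, with logarithmic redundancy, so that it can be rewritten in place.
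\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a reconfigurable multi-agent system, who listens to whom is part of the state. The \rcp{} formalism, introduced by Abd Alrahman, Perelli and Piterman~\cite{APP} and developed by Abd Alrahman and Piterman~\cite{AP}, models this with channel names that travel in messages. The robots in the manufacturing scenario of~\cite{AP} have a single link variable. A robot starts without a link, learns one from a broadcast, works with the team of robots that share the link, and then disconnects.

Teams serve there as a means of coordination. They are also a memory, since the numbers and compositions of teams persist and can be inspected later. We ask what this memory is worth. \emph{What can anonymous agents compute if each of them has one link variable?}

Known results lie far apart on either side. Finite-state agents with broadcast and no names compute exactly $\NS(\log n)$~\cite{BEJ}. Agents that have a unique identifier and can store a few others compute exactly $\NS(n\log n)$~\cite{GR}. An agent with one link variable has about $\log n$ bits of storage, as in the second model. But it cannot both have a name and point to another one, and if all agents hold different names then the names carry no information at all.

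We show that the answer depends on one parameter of the program: the number $k$ of states available to an agent while it holds a link. We call these states \emph{roles}. Let $p_k(n)$ be the number of ways to arrange at most $n$ anonymous agents into unnamed teams with $k$ roles. We assume that names are compared only for equality and that receivers are deterministic. Then programs with $k$ roles have exactly the accepting power of nondeterministic machines with
\[
\log p_k(n)+O(\log n)
\]
bits of memory (Theorem~\ref{thm:main}; $\log$ is binary throughout). Thus essentially all the information in the team structure can be used as read-write memory, starting from a system with no links and no leader.

The quantity $\log p_k(n)$ grows as $n^{k/(k+1)}$. Every additional role strictly increases the power, and all numbers of roles together give precisely the polynomially sublinear space bounds. The earlier characterisations that we know determine space up to a constant factor, which can be bought with more states. Here the constant is fixed by $k$. With one role, that is, when team members have no state besides their link, it is the constant of the Hardy--Ramanujan formula.

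The theorem also bears on verification. Model checking the logic \textsc{ltol} is \textsc{pspace}-complete in general~\cite{AP}. For $n$ copies of a one-link program, symmetry reduction shrinks a system state to $\log p_k(n)+O(\log n)$ bits. We show unconditionally that the leading constant of this memory bound cannot be lowered, even for finding violations of one fixed safety formula.

Sect.~\ref{sec:overview} explains the construction informally, and Sect.~\ref{sec:bck} fixes the background. Sect.~\ref{sec:model} defines the model, states the main theorem and reduces it to two statements about data structures, which are proved in Sect.~\ref{sec:memory}. Sect.~\ref{sec:hier} derives the hierarchy. Sect.~\ref{sec:conc} discusses related and future work.

\section{An informal overview}\label{sec:overview}

Take $k=1$. A team is described by its size, so the team structure is an integer partition. A leader cannot remember a link, since holding one would make it an ordinary team member. It can, however, multicast on an arbitrary link to dissolve that team, count the agents that come out, and group them again. For regrouping it needs an unused name, and blocking multicast supplies the test. In this way the leader can read and change the number $m_s$ of teams of any size $s$, subject to $\sum_s s\,m_s\le n$.

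Storing one bit in each $m_s$ gives about $1.41\sqrt n$ bits. The number of partitions allows about $3.70\sqrt n$. Numbering the partitions does not close the gap. Changing one bit of the number may change the entire partition, and there is no room to hold the old partition while the new one is built.

Our code is based on an exchange rate. For a suitable $\beta=\Theta(1/\sqrt n)$, each agent is worth $\beta$ bits, and each size contributes a fixed further amount. We encode a prefix of the bit array in the sizes up to some $j$ and a suffix in the sizes above $j$. To reach a bit we move $j$, decoding on one side and encoding on the other. The two sides do not work at the same pace, so a middle part of about $n^{1/4}$ bits must wait in a buffer. This is far more than the leader can hold.

Whenever the buffer grows, agents have been freed at the same exchange rate. We use them to store the buffer \emph{on top of} teams that already carry data. A few bits choose a size $s$ and a number $a$, and we add $a$ teams of size $s$. To undo this later, it suffices to remember the position of an agent in the $a$-th team of size $s$. That position is in turn consumed by the next choice, so positions do not accumulate. This stores almost exactly $\beta$ bits per added agent. The underlying data cannot be read meanwhile, but it returns when the buffer is removed. We therefore split the sizes into three regions and keep the buffer on two regions that do not contain $j$.

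\section{Agents and Machines}\label{sec:bck}

\subsection{\rcp{} systems}
We recall the semantics from~\cite{AP}. An agent has local variables, a send and a receive transition relation, a send guard and a receive guard. The receive guard determines the channels to which the agent is currently connected. These always include the broadcast channel $\star$, on which the receive relation is total.

In a step, one agent takes a send transition. This fixes a channel, values for the data variables, and, through the send guard, a predicate on receivers. The sender need not be connected to the channel. Every other agent must do one of the following:
\begin{itemize}
\item be connected, satisfy the predicate, and take a receive transition;
\item be disconnected and stay unchanged;
\item if the channel is $\star$, violate the predicate and stay unchanged.
\end{itemize}
If some agent can do none of these, the message is blocked.

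\subsection{Machines with exact memory}
Inputs are nonzero vectors $x\in\N^r$, for a fixed $r$. We write $|x|$ for the sum of the coordinates and put $n=|x|$. A \emph{controller} is a nondeterministic Turing machine that reads $x$ in binary, has a \emph{workspace} of $O(\log n)$ bits, and accepts by announcing $\yes$. It may be given an external bit array, initially zero, whose cells it reads and writes by address.

\begin{definition}[Exact space]
$\NB(s)$ is the class of sets accepted by controllers that use only the first $s(n)+O(\log n)$ cells of a bit array.
\end{definition}

For $s(n)\ge\log n$, the usual class $\NS(s)$, with inputs measured in unary, is $\bigcup_c\NB(cs)$.

\section{One-Link Templates}\label{sec:model}

\begin{definition}[Template]\label{def:template}
Let $k\ge1$. A \emph{$k$-role template} is a \rcp{} agent, parametrised by a set $N$ of link names, of the following form.
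\begin{itemize}
\item Its variables are $\st$ and $\lnk$, and send predicates may refer to both. Either $\lnk=\bot$ and $\st$ lies in a finite set of \emph{free states}, or $\lnk\in N$ and $\st$ is one of the \emph{roles} $1,\dots,k$. There are $r$ initial states, all free.
\item The channels are $\star$, finitely many public channels, and the names in $N$. The data variables are $\msg$, with a finite domain, and finitely many variables over $N\cup\{\bot\}$.
\item Guards and transition relations are quantifier-free formulas that do not depend on $N$. They mention no particular name and compare names only for equality.
\item After a transition, $\lnk$ is $\bot$, its old value, or a name that occurs in the channel or the data of the message. A receiver has at most one successor for each message.
\end{itemize}
\end{definition}

As in \rcp{}, a send transition may leave the channel or a data variable unconstrained, in which case any name can be chosen. The number of free states is not restricted.

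For an input $x$, the system $\mathit{Sys}(x)$ consists of $n$ copies of the template over $N=\{1,\dots,n\}$, of which $x_i$ start in the $i$-th initial state. The template \emph{accepts} $x$ if some run of $\mathit{Sys}(x)$ contains a message with $\msg=\yes$. If idle broadcasts are added so that all runs can be continued, this says that $\mathit{Sys}(x)$ violates the \textsc{ltol} formula $\mathsf{G}[\msg=\yes]\mathsf{false}$. We write $\RO_k$ for the class of sets accepted by $k$-role templates.

\begin{definition}[Team structure]
A \emph{team} is the set of agents holding a given name, if that set is nonempty. Its \emph{type} is the vector $v\in\N^k\setminus\{0\}$ that counts its members by role, and its \emph{size} is $|v|$. A \emph{team structure} gives the number $m_v$ of teams of each type. Its \emph{weight} is $\sum_v|v|m_v$. We let $p_k(n)$ be the number of team structures of weight at most $n$.
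\end{definition}

\begin{theorem}[Exact expressive power]\label{thm:main}
For every $k\ge1$ we have $\RO_k=\NB(\log p_k)$.
\end{theorem}

From now on $k$ is fixed and $T=n^{1/(k+1)}$. We assume that $n$ is large, as all our devices can handle finitely many inputs by a table.

The proof passes through an intermediate model. A \emph{team machine} is a controller whose external memory is a team structure, initially empty. It can read and overwrite any $m_v$, and it must keep the weight at most $n$. It has a \emph{reserve} if it keeps the weight at most $n-T$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A template is simulated by a team machine (Lemma~\ref{lem:down}), whose structure can be kept in $\log p_k(n)+O(\log n)$ bits (Theorem~\ref{thm:bits}).

Conversely, consider a controller with $\log p_k(n)+O(\log n)$ cells. A team machine with a reserve can keep all but $O(\log n)$ of them in its structure (Theorem~\ref{thm:teams}) and the rest in its workspace. This team machine is simulated by a template (Lemma~\ref{lem:up}).
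\end{proof}

\subsection{Templates and team machines}

\begin{lemma}\label{lem:down}
Every set in $\RO_k$ is accepted by a team machine.
\end{lemma}

\begin{proof}
Up to permuting agents and names, a system state is a team structure together with the number of agents in each free state. The machine keeps these numbers in its workspace. It must simulate a step without making a copy of the structure.

Let $A$ be the set of names that occur in the message or are held by the sender. Its size is bounded by a constant. The machine guesses the send transition up to renaming. For each name in $A$ it guesses either that the name is unused, or the type of its team. It checks that there are enough unused names, moves the guessed teams from the structure to the workspace, and checks that the sender exists.

Whether another agent blocks the message, and otherwise its successor, depend only on its value of $\st$ and on which name of $A$ it holds, if any. So the free agents and the teams named in $A$ are described by a constant number of counters, which can be checked and updated directly.

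In the remaining teams, each role $i$ has one of three behaviours: it blocks, it leaves the team, or it stays with a new role $f(i)$. The machine checks that no blocking role occurs. For each leaving role $i$, it moves the teams of every type $v$ to the type obtained by setting $v_i=0$, discarding empty teams. It adds the leavers to the appropriate counters.

Now extend $f$ to a map on $\{1,\dots,k\}$. Such a map is a composition of transpositions and of merges, which send one role to another and fix the rest. A transposition is applied by exchanging pairs of multiplicities. A merge, like the removal of a role, acts idempotently on types, so it can be applied to one type after another. Finally, the machine reinserts the nonempty teams named in $A$. It always removes teams before inserting their replacements, so the weight never exceeds $n$.
\end{proof}

\begin{lemma}\label{lem:up}
Every team machine with a reserve is simulated by a $k$-role template. The simulation of an instruction never gives a wrong result, and it can be completed from every reachable state.
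\end{lemma}

\begin{proof}
Every agent is connected to $\star$, to a public channel $\pub$, and to its link if it has one. Unless stated otherwise, predicates are true and receivers stay unchanged. Team members never send.

\emph{Leader and counters.} An agent in an initial state may broadcast and become the \emph{leader}, remembering its initial state. All others become \emph{followers}. The state of a follower is either one of $\out_1,\dots,\out_k$ or a subset of a fixed set of flags. A follower with the empty set is \emph{blank}. At first each follower has one flag, which records its initial state.

A follower in state $q$ may multicast $(q,q')$ on $\pub$ and move to the follower state $q'$. The leader has a receive transition for this message only when its program asks for such a move, and otherwise blocks it. The leader tests that no follower is in a set $S$ of states by a multicast on $\pub$ with predicate $\st\notin S$. It tests the opposite by asking for a move $(q,q)$ with $q\in S$. It makes nondeterministic choices by broadcasts with a false predicate.

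The number of followers with a given flag is thus a counter with zero test. A fixed number of counters bounded by $g$ simulate a workspace of $O(\log g)$ bits~\cite{FMR,BEJ}. Using counters bounded by $n-1$, the leader first computes $g=\lceil n^{1/(k+2)}\rceil$ and the digits of $x$ in base $g$, and clears all other counters. From then on it simulates the workspace with counters bounded by $g$. Only $O(g)=o(T)$ followers carry flags. The reserve therefore leaves enough followers for the counters, and enough blank ones for every team that is requested.

\emph{Building and drawing.} To \emph{build} a team of type $v$, the leader moves $v_i$ blank followers to $\out_i$ for each $i$. It then multicasts on $\pub$ an arbitrary name $\nu$ with predicate $\lnk\ne\nu$. Agents in $\out_i$ take link $\nu$ and role $i$. Any holder of $\nu$ blocks this message, so the team is new. An unused name exists because there are fewer than $n$ teams.

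To \emph{draw} a team, the leader multicasts on an arbitrary link, and receivers with role $i$ drop the link and move to $\out_i$. The leader makes them blank one at a time. It thereby learns the type of the dissolved team, or that the link was unused.

\emph{Instructions.} To increment $m_v$, the leader builds a team. To decrement $m_v>0$, it draws until it finds type $v$, rebuilding every other team that it draws. It keeps the current weight in the workspace.

To read $m_v$, it does the following for each type $u$ with $|u|\le n$. It draws $n^2$ times. Teams of other types are rebuilt at once, while teams of type $u$ are counted and rebuilt only after the last draw. The count $m'_u$ is at most $m_u$. If $\sum_u|u|m'_u$ equals the weight, all counts were exact and the leader returns $m'_v$. Otherwise it starts again. Suitable choices of links make any round succeed.
\end{proof}

If each draw picks its link uniformly at random, a round of reading fails with probability at most $ne^{-n}$. Each instruction then takes polynomially many messages in expectation.

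\section{Teams as Memory}\label{sec:memory}

In this section we prove the two remaining simulations. Both are deterministic and take polynomial time per operation. Implied constants depend only on $k$.

\begin{theorem}\label{thm:teams}
A team machine with a reserve can maintain a read-write array of $\log p_k(n)-O(\log n)$ bits.
\end{theorem}

\begin{theorem}\label{thm:bits}
A controller with an array of $\log p_k(n)+O(\log n)$ bits can maintain a read-write team structure of weight at most $n$.
\end{theorem}

The real numbers used by our algorithms are polynomially bounded. They are built by a constant number of nested arithmetic operations, exponentials, logarithms and sums of polynomial length. Fixed-point arithmetic approximates them to within any prescribed $n^{-O(1)}$ in the workspace. When we choose a number within a stated tolerance, we mean a dyadic number with $O(\log n)$ digits computed by a fixed procedure of this kind. It is recomputed whenever needed.

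\subsection{The exchange rate}
For $\beta>0$ put
\[
F(\beta)=\prod_{v\neq0}\bigl(1-2^{-\beta|v|}\bigr)^{-1},\qquad H(\beta)=\beta n+\log F(\beta).
\]
Expanding the product gives one term $2^{-\beta w}$ for each team structure of weight $w$. Hence
\begin{equation}\label{eq:chernoff}
\log p_k(n)\le H(\beta).
\end{equation}

Let $\beta$ be small and let $L\ge2/\beta$ be an integer. We call the types of size at most $L$ \emph{slots}, and write $J$ for their number. For a slot $v$, let the random variable $Y_v$ take the value $a|v|$ with probability $2^{-\beta a|v|}/Z_v$, for $0\le a\le L/|v|$. Here $Z_v$ is the normalising sum. Put $\mu=\sum_v\E Y_v$ and $V=\sum_v\operatorname{Var}Y_v$. Shifting the geometric sum gives
\begin{equation}\label{eq:tail}
\Pr(Y_v\ge a|v|)\le 2^{-\beta a|v|}.
\end{equation}
Summing these tails shows that $\E Y_v^i=O(\beta^{-i}2^{-\beta|v|/2})$ for $i=1,2$. Also $\sum_v2^{-\beta|v|/2}\le(1-2^{-\beta/2})^{-k}=O(\beta^{-k})$.

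Call $v$ \emph{central} if $1/\beta\le|v|\le2/\beta$. There are $\Theta(\beta^{-k})$ central slots, and each has $\Pr(Y_v=|v|)\ge1/8$. Therefore, uniformly in $L$,
\[
\mu=\Theta(\beta^{-k-1}),\qquad V=O(\beta^{-k-2}).
\]

It follows that there are constants $0<b_0<b_1$ with $\mu\ge n$ at $\beta=b_0/T$ and $\mu\le n/2$ at $\beta=b_1/T$. Choose integers $L=\Theta(T\log n)$ and $\sigma=\Theta(T^{1+k/2})$ such that, throughout this range of $\beta$,
\begin{equation}\label{eq:params}
\beta L\ge3\log n,\qquad \sigma^2\ge1+J+V.
\end{equation}
This is possible because $J\le(L+1)^k$. Note that $T=o(L)$, $L=o(\sigma)$, $\sigma=o(n)$ and $J=o(n)$.

We have $d\mu/d\beta=-V\ln2$, so changing $\beta$ by at most $n^{-2}$ changes $\mu$ by less than $1$. By searching a dyadic grid, the machine finds a value of $\beta$ in the range with
\begin{equation}\label{eq:mu}
n-5\sigma\le\mu\le n-4\sigma.
\end{equation}
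We fix this $\beta$ for the rest of the section.

For each slot choose $z_v\ge0$ with $\log Z_v-1/n\le z_v\le\log Z_v$. Then $z_v\le\log(L+1)\le\log n$. The sum $z=\sum_v z_v$ satisfies
\begin{equation}\label{eq:z}
z\ge\log F(\beta)-1.
\end{equation}
Indeed, by~\eqref{eq:params} each $Z_v$ is at least $1-n^{-3}$ times the corresponding factor of $F(\beta)$. The types that are not slots contribute $O(2^{-\beta L/2}\beta^{-k})=o(1)$ to $\log F(\beta)$, and rounding loses at most $J/n=o(1)$.

Finally, put $M=n^2$ and $D=\lceil\beta L\rceil+\lceil\log n\rceil+1=O(\log n)$.

\subsection{Coding steps}
All our codes are made of the following step of arithmetic coding. It converts between a number together with some bits, and a choice together with another number.

\begin{lemma}\label{lem:step}
Let $K_1,\dots,K_q\ge0$ and $0\le d_1\le\dots\le d_q$ be integers, and let $S=\sum_iK_i2^{-d_i}$. A \emph{pair} is $(i,c')$ with $c'\in\{0,\dots,K_i-1\}$. Its \emph{code} is the $(c,u)\in\N\times\{0,1\}^{d_i}$ given, in binary notation, by
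\[
c+0.u=\sum_{j<i}K_j2^{-d_j}+c'2^{-d_i}.
\]
Every code has $c<S$. For each $c\in\N$ and each bit string $y$, at most one pair has a code $(c,u)$ with $u$ a prefix of $y$. There is exactly one if $c+1\le S$ and $|y|\ge d_q$.
\end{lemma}

\begin{proof}
The right-hand side is a multiple of $2^{-d_i}$, so the code is well defined. The dyadic intervals $[c+0.u,\ c+0.u+2^{-|u|})$ of all pairs tile $[0,S)$. Two prefixes of $y$ give nested intervals, which proves uniqueness. For existence, take the interval containing $c+0.y$.
\end{proof}

In each application there are polynomially many pairs and $d_q=O(\log n)$. Both directions can thus be computed in the workspace. We call the number passed from one step to the next the \emph{carry}.

Our first code fills the slots one by one. Whatever the data, it keeps the weight close to its mean.

\begin{lemma}[Slot code]\label{lem:slot}
Number the slots $v_1,\dots,v_J$ in lexicographic or reverse lexicographic order, and let $\mu_j=\sum_{i\le j}\E Y_{v_i}$. There is an encoder with $O(\log n)$ bits of state whose $j$-th step removes a prefix of length at most $D$ from any given string of at least $D$ bits, and chooses $m_{v_j}\le L/|v_j|$. After $j$ steps, with $w=\sum_{i\le j}|v_i|m_{v_i}$, the following hold.
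\begin{enumerate}
\item Exactly $\lfloor\beta w+\sum_{i\le j}z_{v_i}\rfloor$ bits have been removed.
\item $|w-\mu_j|<\sigma$.
\item The previous state and the last prefix can be computed from the state and $m_{v_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Phi(j,w)=\beta w+\sum_{i\le j}z_{v_i}$ and $\ell(j,w)=\lfloor\Phi(j,w)\rfloor$. Define
\[
h(j,w)=1+j+\sum_{i\le j}\operatorname{Var}Y_{v_i}-(w-\mu_j)^2,
\qquad
\kappa(j,w)=M\,h(j,w)\,2^{\ell(j,w)-\Phi(j,w)}.
\]
Expanding the square gives $\E\,h(j+1,w+Y_{v_{j+1}})=h(j,w)+1$. Choose integers $K(j,w)\ge0$ with $\kappa-2\le K\le\max(\kappa,0)$.

The state is $(j,w,c)$ with $0\le c<K(j,w)$, and the initial state is $(0,0,0)$. In every state $h(j,w)>0$, so (2) follows from~\eqref{eq:params}.

Let $v=v_{j+1}$. For $0\le a\le L/|v|$ put
\[
K_a=K(j+1,w+a|v|),\qquad d_a=\ell(j+1,w+a|v|)-\ell(j,w).
\]
The $d_a$ are nondecreasing and lie in $[0,D]$. Moreover,
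\begin{align*}
\sum_aK_a2^{-d_a}
&\ge M2^{\ell(j,w)-\Phi(j,w)}\sum_a2^{-\beta a|v|-z_v}\,h(j+1,w+a|v|)-2(L+1)\\
&= M2^{\ell(j,w)-\Phi(j,w)}\,Z_v2^{-z_v}\,\bigl(h(j,w)+1\bigr)-2(L+1)\\
&\ge\kappa(j,w)+M/2-2(L+1)\ \ge\ K(j,w)\ \ge\ c+1 .
\end{align*}
By Lemma~\ref{lem:step}, the carry $c$ and the given string determine a pair $(a,c')$. The encoder removes $d_a$ bits, sets $m_v=a$, and moves to $(j+1,w+a|v|,c')$. The lengths telescope, which gives (1). Computing the code of $(a,c')$ gives (3).
\end{proof}

\subsection{A stack on occupied memory}
Cut the lexicographic list of slots into three intervals, called \emph{regions}, each containing at least a quarter of the central slots. The weight of a region $I$ is $\sum_{v\in I}|v|m_v$. We put $\mu_I=\sum_{v\in I}\E Y_v$.

\begin{lemma}[Borrowed stack]\label{lem:stack}
Let a region $I$ hold arbitrary multiplicities of weight at most $\mu_I+4\sigma$. With exclusive access to $I$ and $O(\log n)$ bits of state, one can maintain a stack of up to $9\beta\sigma$ bits. When the stack holds $b$ bits, the weight of $I$ exceeds its original value by at most $b/\beta+O(T)$. When it is empty, the multiplicities have their original values.
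\end{lemma}

\begin{proof}
An \emph{option} is a pair $(v,a)$ with $v\in I$ and $1\le a\le L/|v|$. It stands for adding $a$ teams of type $v$. Let
\[
\Lambda(\gamma)=\sum_{(v,a)}|v|\,2^{-\gamma a|v|}.
\]
By~\eqref{eq:tail} we have $\Lambda(\beta)\ge\mu_I$. For $\delta>0$, the options with $v$ central and $a=1$ give
\[
\Lambda(\beta-\delta)-\Lambda(\beta)\ \ge\sum_{v\in I\text{ central}}\tfrac14|v|^2\delta\ln2\ =\ \Omega(\delta\sigma^2).
\]
So we can choose $\delta=\Theta(1/\sigma)$ such that $\beta'=\beta-\delta$ satisfies $\Lambda(\beta')\ge\mu_I+16\sigma$. Note that $\delta=o(\beta)$. Choose an integer $W$ with $\mu_I+14\sigma\le W\le\mu_I+15\sigma$. Then $\Lambda(\beta')\ge W+1$ and $M\ge4(W+1)$.

For $t\in\N$ put $\ell(t)=\lfloor\beta't\rfloor$ and $\rho(t)=M2^{\ell(t)-\beta't}\in(M/2,M]$. Choose an integer $R(t)$ with $\rho(t)-2\le R(t)\le\rho(t)$.

The state consists of the added weight $t$, a carry $c<W R(t)$, and a cache of at most $D$ bits. The lowest $\ell(t)$ bits of the stack have been absorbed by the moves described below, and the others are in the cache. Initially $t=c=0$. If the stack holds $b\le9\beta\sigma$ bits, then $\ell(t)\le b$, and so
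\begin{equation}\label{eq:heat}
t\le\frac{b+1}{\beta'}=\frac b\beta+\frac{1+b\delta/\beta}{\beta'}=\frac b\beta+O(T)\le10\sigma .
\end{equation}
This is the claimed bound on the weight. It also shows that the weight of $I$ stays at most $W$.

\emph{Moves.} A move is made when the cache has $D$ bits. Order the options by $a|v|$, and put
\[
K_{v,a}=|v|\,R(t+a|v|),\qquad d_{v,a}=\ell(t+a|v|)-\ell(t)\le D .
\]
Since $R\ge(1-4/M)\rho$, we have
\[
\sum_{(v,a)}K_{v,a}2^{-d_{v,a}}\ \ge\ (1-4/M)\,\rho(t)\,\Lambda(\beta')\ \ge\ W R(t)\ \ge\ c+1 .
\]
Apply Lemma~\ref{lem:step} to $c$ and the cache, read from its oldest bit. It yields an option $(v,a)$ and a number $c'<|v|R(t')$, where $t'=t+a|v|$. The move removes the $d_{v,a}$ oldest bits from the cache, adds $a$ to $m_v$, and replaces $t$ by $t'$. The new carry is
\[
c''=R(t')\Bigl(\sum_{u\in I,\ u<v}|u|m_u+(a-1)|v|\Bigr)+c',
\]
where $<$ is the lexicographic order. As $a\le m_v$ after the move, $c''$ is less than $R(t')$ times the weight of $I$. Hence $c''<W R(t')$.

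\emph{Undoing a move.} List the agents of $I$ by type, and within a type team by team, numbering them from $0$. Agent number $\lfloor c''/R(t')\rfloor$ lies in the $a$-th team of type $v$. So $t'$, $c''$ and the current multiplicities determine $v$ and $a$, and then $c'$ and $t$. The code of this pair gives the old carry and the removed bits.

\emph{Stack operations.} To push a bit, append it to the cache and make moves while the cache has $D$ bits. Every move increases $t$, so this stops by~\eqref{eq:heat}. To pop, undo moves while the cache is empty, and then remove its newest bit. If the stack has become empty, undo all remaining moves.
\end{proof}

\subsection{The two simulations}

\begin{proof}[Proof of Theorem~\ref{thm:teams}]
Let $n'=n-2L$ and $B=\lfloor z+\beta n'\rfloor$. By~\eqref{eq:z} and~\eqref{eq:chernoff},
\begin{equation}\label{eq:B}
B\ge H(\beta)-O(\log n)\ge\log p_k(n)-O(\log n).
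\end{equation}
We maintain an array $y\in\{0,1\}^B$.

\emph{Representation.} We keep a boundary $j\in\{0,\dots,J\}$ and a factorisation $y=y_1y_2y_3$. A left slot code has encoded $y_1$ in the first $j$ slots. A right slot code, which uses the reverse order, has encoded the reversal of $y_3$ in the other $J-j$ slots. We call the multiplicities chosen by these codes the \emph{base}, and write $w$ for their weight.

The string $y_2$ is held in two borrowed stacks on two different regions. It is the first stack read upwards followed by the second read downwards. By moving bits between the stacks we can read, change, insert or delete a bit anywhere in $y_2$.

By Lemma~\ref{lem:slot}(2) we have $|w-\mu|<2\sigma$. With~\eqref{eq:mu} this gives $2\sigma-2L<n'-w<7\sigma-2L$. By Lemma~\ref{lem:slot}(1),
\begin{equation}\label{eq:rest}
\beta(n'-w)-1<|y_2|<\beta(n'-w)+2 .
\end{equation}
In particular $|y_2|\ge\beta\sigma\ge D$. The part of a region on either side of the boundary is a difference of two prefixes of the corresponding code. So every region $I$ has base weight at most $\mu_I+4\sigma$, as Lemma~\ref{lem:stack} requires.

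\emph{Shifts.} The boundary moves from $j$ to $j+1$ in three stages.
\begin{enumerate}
\item If the region containing slot $j+1$ hosts a stack, move all its bits to the other stack. This restores the base of that region. Open an empty stack on the third region in its place.
\item Undo the last step of the right code and set the multiplicity of slot $j+1$ to zero. Then append the recovered bits, in their order in $y$, to $y_2$.
\item Compute the next step of the left code on $y_2$. Delete the consumed prefix from $y_2$, and then write the new multiplicity of slot $j+1$.
\end{enumerate}
The opposite shift is symmetric. The codes access only slot $j+1$, so the stacks have exclusive access to their regions.

\emph{Weight.} Between stages 2 and 3, one slot $v$ belongs to neither code. The base weight has dropped by at most $L$, and $z_v\le\log n$. Hence at that moment
\[
|y_2|<\beta(n'-w)+\log n+2\qquad\text{and}\qquad n'-w<7\sigma .
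\]
The same inequalities hold before and after the shift, by~\eqref{eq:rest}. They hold throughout, because we lower $w$ before lengthening $y_2$ and shorten $y_2$ before raising $w$. Thus $|y_2|\le9\beta\sigma$, and neither stack overflows. By Lemma~\ref{lem:stack} and~\eqref{eq:params}, the total weight is always at most
\[
w+|y_2|/\beta+O(T)\ \le\ n'+L/3+O(T)\ \le\ n-T .
\]

\emph{Access.} To reach a position of $y$, shift right while it lies in $y_3$, or left while it lies in $y_1$. A shift consumes at most $D$ bits of $y_2$, which had at least $D$ bits beforehand. So the bits that a shift adds to $y_2$ are still there when it ends. After at most $J$ shifts the position lies in $y_2$, where it can be read or written.

To initialise, run the right code for $J$ steps on zeros. The weight stays below $\mu+\sigma\le n-T$. Then set $j=0$ and push $B-|y_3|$ zeros onto a borrowed stack.
\end{proof}

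Different arrays give different pairs of workspace content and team structure. Hence $2^B\le n^{O(1)}p_k(n)$. Together with~\eqref{eq:chernoff} and~\eqref{eq:B}, this shows that
\begin{equation}\label{eq:H}
H(\beta)=\log p_k(n)+O(\log n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
We use Lemma~\ref{lem:step} in the other direction. Number all types of size at most $n$ as $v_1,\dots,v_{J^*}$, and put $\varepsilon=1/J^*$. Choose numbers $z^*_j$ that exceed $-\log(1-2^{-\beta|v_j|})$ by at least $\varepsilon$ and at most $3\varepsilon$. Let $M^*=2^{D^*}$ be the least power of two that is at least $8(n+1)/\varepsilon$. In this proof put
\[
\Phi(j,w)=\beta w+\sum_{i\le j}z^*_i,\qquad \ell=\lfloor\Phi\rfloor,\qquad \kappa=M^*2^{\Phi-\ell}\in[M^*,2M^*),
\]
and choose integers $K(j,w)$ with $\kappa\le K\le\kappa+2$.

We store the first $j$ multiplicities, of weight $w$, as a state $(j,w,c)$ with $c<K(j,w)$ and a stack of at most $\ell(j,w)$ bits. The initial state is $(0,0,0)$. For $j\ge1$ and $0\le a\le w/|v_j|$, put
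\[
K_a=K(j-1,w-a|v_j|),\qquad e_a=\ell(j,w)-\ell(j-1,w-a|v_j|),\qquad d_a=\min(e_a,D^*).
\]
We have $2^{-d_a}\le2^{-e_a}+1/M^*$ and $1-2^{-\varepsilon}\ge\varepsilon/2$. Therefore
\[
\sum_aK_a2^{-d_a}\le\kappa(j,w)\sum_a2^{-\beta a|v_j|-z_j^*}+4(n+1)\le2^{-\varepsilon}\kappa(j,w)+4(n+1)\le K(j,w).
\]

To append $m_{v_j}=a$ in state $(j-1,w-a|v_j|,c')$, compute the code $(c,u)$ of $(a,c')$. Push $u$ with its first bit on top, and move to $(j,w,c)$. The invariants are preserved, since $c<K(j,w)$ and $|u|\le e_a$. To remove the last multiplicity, find the pair whose code consists of $c$ and a prefix of the stack read from the top. It is unique by Lemma~\ref{lem:step}.

We keep the multiplicities up to a boundary in one such stack, and the others, in reverse order, in a second one. The stacks grow from the two ends of the array. Together they hold at most $\beta n+\sum_jz_j^*\le H(\beta)+3$ bits. To access $m_v$, move multiplicities from one stack to the other until $m_v$ is in the workspace. The bound follows from~\eqref{eq:H}.
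\end{proof}

\section{The Hierarchy of Roles}\label{sec:hier}

The number $p(n)$ of integer partitions satisfies $p(n)\sim e^{\pi\sqrt{2n/3}}/(4\sqrt3\,n)$~\cite{HR}, and $p(n)\le p_1(n)\le(n+1)p(n)$. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}[One role]
$\RO_1=\NB\bigl(\pi\sqrt{2n/3}/\ln2\bigr)$.
\end{corollary}

For general $k$, with $\zeta$ the Riemann zeta function, put
\[
\alpha=\frac{k}{k+1},\qquad
\gamma_k=\frac{k+1}{k\ln2}\,\bigl(k\,\zeta(k+1)\bigr)^{1/(k+1)} .
\]
For example, $\gamma_1\approx3.70$ and $\gamma_2\approx2.90$.

\begin{theorem}[Hierarchy]\label{thm:hier}
If $0<c<\gamma_k<c'$, then
\[
\NB(c\,n^{\alpha})\subsetneq\RO_k\subsetneq\NB(c'n^{\alpha}).
\]
Moreover, $\RO_k\subsetneq\RO_{k+1}$ and $\bigcup_k\RO_k=\bigcup_{0<\varepsilon<1}\NS(n^{1-\varepsilon})$. All separations hold already for $r=1$, where the input is just the number of agents.
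\end{theorem}

\begin{proof}
We first recall the standard estimate of $\log p_k$. With $b=\beta\ln2$,
\[
b^k\ln F(\beta)=\sum_{j\ge1}\frac{\varphi(bj)}{j^{k+1}},\qquad\text{where }\varphi(y)=y^k\bigl((1-e^{-y})^{-k}-1\bigr).
\]
The function $\varphi$ is bounded and tends to $1$ as $y\to0$. So $\ln F(\beta)\sim\zeta(k+1)b^{-k}$ as $b\to0$. The minimum of $bn+\zeta(k+1)b^{-k}$ over $b>0$ is $\gamma_kn^\alpha\ln2$. Using~\eqref{eq:chernoff} at the minimiser for the upper bound, and~\eqref{eq:H} for the lower bound, we get $\log p_k(n)\sim\gamma_kn^\alpha$.

The inclusions and the formula for the union now follow from Theorem~\ref{thm:main}. Strictness follows from Proposition~\ref{prop:const} below and from $\NB(c'n^\alpha)\subseteq\RO_{k+1}$.
\end{proof}

In terms of verification, let $c<\gamma_k$. There is a fixed $k$-role template for which no nondeterministic machine with $c\,n^{\alpha}$ bits recognises the population sizes that violate $\mathsf{G}[\msg=\yes]\mathsf{false}$.

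The next proposition is an instance of the classical padding method~\cite{Ibarra}. We include a proof because our inputs are single numbers.

\begin{proposition}\label{prop:const}
For $0<c_0<c$, some set of positive integers lies in $\NB(c\,n^\alpha)$ but not in $\NB(c_0n^\alpha)$.
\end{proposition}

\begin{proof}
Write $C(b)$ for the sets of positive integers in $\NB(b\,n^\alpha)$. Suppose that $C(c)\subseteq C(c_0)$, and fix $\theta$ with $c_0/c<\theta<1$. Let $b\ge c$ and $X\in C(b)$. Choose a rational $\lambda\ge1$ with $b/c\le\lambda^\alpha\le\theta b/c_0$. The map $n\mapsto\lceil\lambda n\rceil$ is injective, and the image of $X$ lies in $C(c)$, hence in $C(c_0)$. Therefore $X\in C(c_0\lambda^\alpha)\subseteq C(\theta b)$. By iteration, every set of positive integers in $\NS(n^\alpha)$ lies in $C(c)$.

Enumerate the machines, and let $e(n)$ be the exponent of $2$ in $n$. Consider the set of those $n$ that machine $e(n)$ does not accept within a total memory of $(\lceil c\rceil+1)n^\alpha$ bits. It lies in $\NS(n^\alpha)$, since this class is closed under complement~\cite{Imm,Sze}. But a machine $e$ for a set in $C(c)$ respects that memory bound for large $n$. So it disagrees with our set on every large $n$ with $e(n)=e$, a contradiction.
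\end{proof}

Acceptance only asks that an answer be possible. Say that a template \emph{decides} $X$ if, in $\mathit{Sys}(x)$, the correct answer ($\yes$ for $x\in X$, and $\no$ otherwise) can eventually be sent from every reachable state, and the wrong answer is never sent. The correct answer is then sent with probability one when enabled steps are chosen uniformly at random.

\begin{corollary}[Decision]
A set is decided by a $k$-role template if and only if both it and its complement lie in $\NB(\log p_k)$. The sets decided by templates with any number of roles are exactly those in $\bigcup_{0<\varepsilon<1}\NS(n^{1-\varepsilon})$.
\end{corollary}

\begin{proof}
A deciding template accepts the set, and it accepts the complement once the answers are exchanged. Conversely, take machines for the set and its complement. A controller chooses one of them, runs it, and announces $\yes$ or $\no$ accordingly if it accepts. At any time it may erase its array and start again. The simulations of Theorem~\ref{thm:teams} and Lemma~\ref{lem:up} never err and can always be continued, so the resulting template decides the set. The last claim follows from Theorem~\ref{thm:hier} and closure under complement.
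\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have determined, to within $O(\log n)$ bits, the memory of anonymous \rcp{} agents with one link variable and deterministic receivers. It is the logarithm of the number of team structures. Free states, message types and public channels affect only the logarithmic term, while each role changes the exponent.

\smallskip
\noindent{\bf Related works.}
Lehaut and Piterman~\cite{LP} show that adding reconfiguration to asynchronous automata does not change their expressive power. Their translation may enlarge the processes. We fix the program and let the population grow, and in that setting reconfiguration does add power.

The closest result is the $\NS(\log n)$ characterisation of broadcast consensus protocols by Blondin, Esparza and Jaax~\cite{BEJ}. Their broadcasts also have deterministic receivers. The leader election and the flag counters in Lemma~\ref{lem:up} follow their paper. Bournez, Cohen and Rabie~\cite{BCR} interpolate between anonymous agents and the model of~\cite{GR} by letting agents share ordered identifiers, and $n^\varepsilon$ identifiers already give space $n\log n$. Czerner, Fischer and Guttenberg~\cite{CFG} obtain sublinear space classes from agents whose number of states grows with $n$. In our model the number of control states is constant and names have no structure. Describing a state up to renaming as a multiset of vectors is standard for Petri nets with names~\cite{RF}.

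The ingredients of Sect.~\ref{sec:memory} have several sources. Independent geometric multiplicities are Fristedt's model of random partitions~\cite{Fristedt}. Lemma~\ref{lem:step} and the proof of Theorem~\ref{thm:bits} are finite-precision coding in the style of~\cite{Immink,Duda}, and small carries play a similar part in succinct data structures~\cite{Pat,DPT}. A move in Lemma~\ref{lem:stack} is the bijection behind the partition sampler of Nijenhuis and Wilf~\cite{NW}. Feeding its by-product into the next move is a form of bits-back coding, which has been used to compress multisets~\cite{STKMU}. Borrowing occupied memory and restoring it is the idea of catalytic computation~\cite{BCKLS}. To our knowledge, their combination into a rewritable array with logarithmic redundancy is new. Such arrays should not be expected to follow from efficient encoding and decoding alone: under cryptographic assumptions, some logspace functions cannot be computed in place~\cite{CGMPS}.

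\smallskip
\noindent{\bf Future works.}
Lemma~\ref{lem:down} uses determinism to update all teams in place. We do not know whether nondeterministic receivers can raise the leading constant when $k\ge2$. With two link variables, the structure becomes an unlabelled graph whose vertices are names and whose edges are agents. It would be interesting to know whether its information can also be used to within $O(\log n)$ bits. The same question arises when link names are scarce, since the code must then balance two resources.

\end{document}
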